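# A Short Proof of the Validity of the Iri–Tomizawa Algorithm for Independent Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iri and Tomizawa showed that, on a finite bipartite graph with nonnegative arc weights and a matroid on each side, repeated augmentation along a shortest path with the fewest arcs yields a minimum-weight independent matching of every feasible cardinality. A short self-contained proof is given, in which independence and optimality follow together from one lemma on greedy selection.

## Introduction

The independent assignment problem is the form of weighted matroid intersection [2], [3] studied by Iri and Tomizawa [1]. Their main result (Theorems 2–4 of [1]) concerns a shortest-path algorithm for finite matroids and nonnegative weights. Every matching the algorithm produces is independent, carries an admissible potential, and has minimum weight for its cardinality. The last one has maximum cardinality. The original proof follows the fundamental circuits through a sequence of exchanges and then appeals to a duality theorem.

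Two shorter routes have become standard. The negative-cycle route ([4], [5]; see [6, §41.3]) compares two solutions by means of matchings in their exchange graphs. The other, which is the closest to ours and the simplest we know, is Frank's weight splitting ([7]; see [8, §13.7]). Apart from the adjustment of dual variables, it rests on three separate arguments:

1. a simultaneous exchange lemma, which shows that the augmented set is independent;
2. the criterion that an independent set is optimal for its cardinality if no single exchange improves it;
3. a cut and a rank inequality, which show that the final cardinality is maximum.

All three are still used in recent exact algorithms [10]. Frank's later note [9] treats the existence of a weight splitting rather than the present algorithm. The auction methods [11], [12] make one exchange at a time, but they are approximation algorithms.

The proof below uses none of the three arguments. Its idea is to examine the vertices *left out* of the new matching. In a suitable linear order, the *old* fundamental circuits show that greedy selection passes over every one of them. By counting, the remaining vertices are exactly the greedy choice, so they form a set that is both independent and optimal. Thus one lemma with a five-line proof replaces arguments 1 and 2, and no circuit is ever updated. Argument 3 is replaced by applying the augmentation step to one artificial arc.

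The ingredients have earlier sources. Lemma 1 is a form of the classical greedy principle [13], in the version called the "red rule" for spanning trees [14]. Admissible potentials come from [1], and Lemma 2 is a closed form of the update in its Lemmas 7 and 8. Sorting the exchanged pairs by potential and by position on the path also occurs in [1, (7.17)], where it prepares for the simultaneous exchange lemma. Greedy selection in tie-broken orders is used for approximate matroid intersection in [15], and expensive artificial arcs are a familiar device in network flows. What we have not seen elsewhere is the extension of the order to all vertices so that the augmented set is identified by exclusion.

## 1. Preliminaries on Matroids

We write $X+v$ and $X-v$ for the addition and deletion of an element, and $p(X)=\sum_{v\in X}p(v)$. A *matroid* on a finite set $V$ is a nonempty family of subsets, called *independent*, with the following properties.

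(I) Every subset of an independent set is independent.

(II) If $I$ and $K$ are independent and $|I|<|K|$, then $I+y$ is independent for some $y\in K-I$.

A *circuit* is a minimal dependent set. The *closure* $\mathrm{cl}(X)$ consists of $X$ and all elements $v$ that belong to a circuit contained in $X+v$. We need only two further elementary facts [6, Chapter 39].

(III) If $X\subseteq \mathrm{cl}(Y)$, then $\mathrm{cl}(X)\subseteq\mathrm{cl}(Y)$.

(IV) Let $I$ be independent and $v\notin I$. Then $I+v$ is dependent exactly when $v\in\mathrm{cl}(I)$. In that case it contains a unique circuit, namely
$$C(I,v)=\{u\in I+v \mid I+v-u \text{ is independent}\}.$$

Given $p:V\to\mathbb R$, we call a set *$p$-lightest* if it is independent and minimizes $p$ among the independent sets of its cardinality. A *$p$-heaviest* set is defined likewise.

## 2. Statement of the Problem

Let $G$ be a finite bipartite graph with vertex sets $V_1,V_2$, arc set $A\subseteq V_1\times V_2$, and real weights $w(a)\ge 0$. Each $V_i$ carries a matroid $M_i$, with closure $\mathrm{cl}_i$ and fundamental circuits $C_i(\cdot,\cdot)$.

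For $B\subseteq A$, let $\partial_iB$ be the set of ends of its arcs in $V_i$. We call $B$ an *independent matching* if its arcs are pairwise disjoint and $\partial_iB$ is independent in $M_i$ for $i=1,2$. The problem is to find an *optimal independent assignment*: an independent matching of maximum cardinality and, subject to that, of minimum weight.

## 3. Recognition of a Lightest Set from Its Complement

In the following lemma, $J$ is not assumed to be independent.

**Lemma 1.** Let the ground set $V$ of a matroid be linearly ordered by $\prec$, and let $p:V\to\mathbb R$ be nondecreasing in this order. Let $K$ be independent, and let $J\subseteq V$ satisfy $|J|=|K|$. Suppose that every $x\in V-J$ either

(a) is the last element of some circuit, or

(b) comes after all the elements of $K$.

Then $J$ is independent and $p$-lightest.

*Proof:* Among the $p$-lightest sets of cardinality $|K|$, choose $L$ with the least sum of positions in the order. Suppose that $x\in L-J$. Then some $y\prec x$ lies outside $\mathrm{cl}(L-x)$. Indeed, in case (a), (III) would otherwise give $x\in\mathrm{cl}(L-x)$, although $L$ is independent. In case (b), (II) supplies such a $y$ in $K$. Now $L-x+y$ is independent, is no heavier than $L$, and has a smaller sum of positions, a contradiction. Hence $L\subseteq J$, and $L=J$ by counting. ∎

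## 4. Auxiliary Graph of an Independent Matching

Let $B$ be an independent matching, and put $I_i=\partial_iB$. The *auxiliary graph* $G_B$ of [1] has vertex set $V_1\cup V_2$ and the following arcs.

| Set | Arcs | Length $l$ |
|---|---|---|
| $A$ | all arcs $(x,y)$ of $G$ | $w(x,y)$ |
| $B^*$ | $(y,x)$ with $(x,y)\in B$ | $-w(x,y)$ |
| $A_1$ | $(u,v)$ with $v\in\mathrm{cl}_1(I_1)-I_1$ and $u\in C_1(I_1,v)-v$ | $0$ |
| $A_2$ | $(v,u)$ with $v\in\mathrm{cl}_2(I_2)-I_2$ and $u\in C_2(I_2,v)-v$ | $0$ |

The *entrances* are the vertices of $S_1=V_1-\mathrm{cl}_1(I_1)$, and the *exits* are those of $S_2=V_2-\mathrm{cl}_2(I_2)$. No arc enters an entrance or leaves an exit.

Paths are directed and do not repeat vertices. (In [1] an arc may also be traversed backwards at infinite length, which gives the same paths of finite length.)

## 5. The Algorithm of Iri and Tomizawa

Start with $B^{(0)}=\emptyset$. Given $B=B^{(r)}$, proceed as follows.

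(i) If $G_B$ has no path from $S_1$ to $S_2$, stop.

(ii) Otherwise, among the shortest paths from $S_1$ to $S_2$, choose any path $P$ with the fewest arcs.

(iii) Delete from $B$ the arcs whose reverses lie on $P$, and add the arcs of $A$ that lie on $P$. The resulting set $B'$ is $B^{(r+1)}$.

## 6. Proof That the Algorithm Is Valid

**Definition.** A function $p:V_1\cup V_2\to\mathbb R$ is an *admissible potential* on $G_B$, of *height* $h\ge0$, if

$$p(x)\le l(x,y)+p(y)\quad\text{for every arc }(x,y)\text{ of }G_B, \tag{6.1}$$

$$0\le p\le h,\qquad p=h\ \text{ on } S_1,\qquad p=0\ \text{ on } S_2. \tag{6.2}$$

An arc is *tight* if it satisfies (6.1) with equality.

The two sides play symmetric roles. Interchanging $(V_1,M_1)$ with $(V_2,M_2)$ and reversing the arcs of $G$ reverses $G_B$ and interchanges entrances with exits. The function $h-p$ is then admissible, with the same tight arcs.

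In Lemmas 2–4, $B$ is any independent matching of cardinality $r$ for which $G_B$ has a path from $S_1$ to $S_2$. The path $P$ and the set $B'$ are as in §5, and $s$ is the first vertex of $P$.

**Lemma 2.** If $G_B$ has an admissible potential, then it has one for which every arc of $P$ is tight.

*Proof:* Let $p$ be admissible of height $h$, and let $\lambda$ be the length of $P$. Summing (6.1) shows that $\lambda\ge h$ and that no cycle has negative length. It also shows that the distance $d(v)$ from $v$ to $S_2$, which may be $+\infty$, is nonnegative. Put
$$q(v)=\min\{d(v),\ p(v)+\lambda-h\}.$$
Both functions in the minimum satisfy (6.1), so $q$ does too. Clearly $0\le q\le\lambda$. Since $d\ge\lambda$ on $S_1$ and $d=0$ on $S_2$, the potential $q$ is admissible of height $\lambda$. Its slacks in (6.1) along $P$ sum to $\lambda-\lambda=0$, so all of them vanish. ∎

**Lemma 3.** Let $p$ be an admissible potential on $G_B$ for which every arc of $P$ is tight. Then $B'$ is an independent matching of cardinality $r+1$, the set $\partial_1B'$ is $p$-lightest in $M_1$, and $\partial_2B'$ is $p$-heaviest in $M_2$.

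*Proof:* By symmetry it suffices to treat $V_1$. Write $I=\partial_1B$ and $J=\partial_1B'$. Let $X$ be the set of vertices of $P$ in $V_1$, and let $U\subseteq I$ be the set of tails of the $A_1$-arcs of $P$.

⟨1: The set $J$⟩ The path can reach a vertex of $I$ only along the reverse of that vertex's own arc in $B$. In particular, since it repeats no vertex, $P$ uses no arc of $B$. Each vertex of $X$ thus loses its arc of $B$, if it has one. It gains exactly one new arc, unless it lies in $U$, in which case it gains none. Vertices off $P$ are unaffected. Hence the arcs of $B'$ have distinct ends in $V_1$, and
$$J=(I\cup X)-U. \tag{6.3}$$
The set $X-I$ consists of $s$ and the $|U|$ heads of the $A_1$-arcs of $P$. Therefore $|B'|=|J|=r+1$.

⟨2: The order⟩ Order $V_1$ by increasing $p$. Among vertices of equal potential, place

- first those of $I-X$, in any order;
- next those of $X$, in the reverse of their order on $P$;
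- last all the others, in any order.

⟨3: The vertices outside $J$⟩ We apply Lemma 1 with the independent set $K=I+s$. By (6.3), a vertex $x\in V_1-J$ is of one of three kinds.

*Case 1: $x\notin I\cup X$ and $x\in S_1$.* By (6.2), $x$ has the largest potential. By the rule for ties, it comes after all of $I\cup X\supseteq K$. So (b) holds.

*Case 2: $x\notin I\cup X$ and $x\in\mathrm{cl}_1(I)$.* Each $u\in C_1(I,x)-x$ has an arc of length $0$ to $x$, so $p(u)\le p(x)$. As $u\in I$, the rule for ties gives $u\prec x$. So (a) holds.

*Case 3: $x\in U$.* Let $(x,v)$ be the arc of $P$ leaving $x$. We show that $x$ is the last element of $C_1(I,v)$. Tightness gives $p(v)=p(x)$, and $v$ follows $x$ on $P$, so $v\prec x$.

Any other element $u$ of this circuit lies in $I$ and has an arc of length $0$ to $v$, so $p(u)\le p(v)=p(x)$. Suppose that $x\prec u$. Then $p(u)=p(x)$, and the rule for ties forces $u$ to lie on $P$ before $x$. The part of $P$ from $u$ to $v$ has at least two arcs, and by tightness its length is $p(u)-p(v)=0$. Replacing it by the arc $(u,v)$ gives an equally short path with fewer arcs, contrary to the choice of $P$. So (a) holds.

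Lemma 1 now shows that $J$ is independent and $p$-lightest. ∎

**Lemma 4.** If $G_B$ has an admissible potential, then $B'$ is an independent matching of minimum weight among those of cardinality $r+1$, and $G_{B'}$ has an admissible potential.

*Proof:* Take the potential $p$ supplied by Lemma 2, of height $h$, and apply Lemma 3. By (6.1),
$$w(x,y)\ge p(x)-p(y)\quad\text{for all }(x,y)\in A. \tag{6.4}$$
Equality holds on $B$, whose arcs occur in $G_B$ in both directions, and on the $A$-arcs of $P$. It therefore holds on $B'$. For any independent matching $N$ of cardinality $r+1$, we obtain
$$w(N)\ \ge\ p(\partial_1N)-p(\partial_2N)\ \ge\ p(\partial_1B')-p(\partial_2B')\ =\ w(B').$$

The same $p$ is admissible on $G_{B'}$. For the arcs of $A$ and $(B')^*$, condition (6.1) follows from (6.4) and its equality on $B'$. Put $J=\partial_1B'$, which is $p$-lightest and contains $s$. If $(u,v)$ is an $A_1$-arc of $G_{B'}$, then $J-u+v$ is independent, so $p(u)\le p(v)$. If $v$ is an entrance of $G_{B'}$, then $J-s+v$ is independent, so $h=p(s)\le p(v)\le h$. The conditions on $V_2$ follow by symmetry. ∎

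**Theorem 1** (Theorems 2 and 3 of [1]). In the setting of §2, every $B^{(r)}$ produced by the algorithm is an independent matching of cardinality $r$ and has minimum weight among all such matchings. Its auxiliary graph has an admissible potential, and hence no cycle of negative length.

*Proof:* For $B^{(0)}=\emptyset$ the auxiliary graph has only the arcs of $A$, so $p=0$ is admissible because $w\ge0$. Lemma 4 is the induction step. ∎

**Theorem 2** (Theorem 4 of [1]). In the setting of §2, the algorithm stops, and its last matching has maximum cardinality among independent matchings. That matching is therefore an optimal independent assignment.

*Proof:* The algorithm stops because each step increases the cardinality. Let $B$ be the last matching, and let $p$ be an admissible potential on $G_B$, of height $h$. Suppose that a larger independent matching $N$ exists. By (I) we may assume $|N|=|B|+1$. By (II) there are an entrance $s$ and an exit $t$, and $(s,t)\notin A$ since the algorithm has stopped.

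Add to $G$ the arc $e=(s,t)$, with a weight
$$w(e)>\max\{h,\ w(N)-w(B)\}.$$
The auxiliary graph gains only the arc $e$, and $p$ remains admissible. Every path from $S_1$ to $S_2$ must use $e$. Since no arc enters $s$ or leaves $t$, the arc $e$ by itself is the only such path. Lemma 4, applied to the enlarged graph, gives $w(B)+w(e)\le w(N)$, a contradiction. The last assertion follows from Theorem 1. ∎

**Remark.** A path from $S_1$ to $S_2$ has exactly one more arc in $A$ than in $B^*$. Adding a constant to all weights therefore changes neither the choices open to the algorithm nor the comparison of matchings of equal cardinality. Hence the assertions on independence, minimum weight and maximum cardinality hold for arbitrary real weights. As in [1], the existence of a potential normalized by (6.2) is asserted for nonnegative weights.
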